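# ON THE CONVERGENCE THRESHOLD OF A WEIGHTED PSEUDOINVERSE METHOD FOR OVERDETERMINED NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration $x_{k+1}=x_k-[WF'(x_k)]^{-1}WF(x_k)$, $W=[F'(x_0)]^+$, is studied for $m$ equations in $n<m$ unknowns. In a ball of radius $\rho$ about $x_0$ the Jacobian is assumed to have full rank, Lipschitz constant $L$ and pseudoinverse bounded by $C$. Let $h=LC^2\|P_0F(x_0)\|$, where $P_0$ projects on to the range of $F'(x_0)$. Quadratic convergence to a zero of $P_0F$ is proved for $h\le0.99$ and $LC\rho\ge\min\{\arcsin h+0.6h^8,\,1.52\}$, with no restriction on the rest of the residual. With the same data the Kantorovich theory requires $h\le1/2$, and no constant above $1$ is possible. A variant with continuation and projection converges whenever $h\le\sin\min\{LC\rho,\pi/2\}$, and this condition is best possible.

**Key words:** nonlinear equations, weighted pseudoinverse, outer inverse, semilocal convergence, Kantorovich condition, continuation.

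A fixed weighting matrix turns an overdetermined system into a square one, but the square system may become singular where the original Jacobian still has full rank. The guaranteed range of starting points depends on how accurately this loss of rank is estimated. For $m>n$, and with $h$ as above, the hypotheses of Vaarmann's theorem [1, Theorem 1] force $h<0.203$ and yield a linear rate. The theory of Nashed and Chen [2] reaches $h\le1/2$. We estimate the rotation of the Jacobian instead of its perturbation in norm. For a sufficiently large ball, this locates the best constant between $0.99$ and $1$.

## METHODS

Let $F:D\subset \mathbb R^n\to \mathbb R^m$, $m\ge n$, and let $S=\{x:\|x-x_0\|\le\rho\}$ lie in the open set $D$. Vector norms are Euclidean and matrix norms are spectral. The following conditions of [1] are assumed in $S$ throughout:

1° $F$ is Fréchet differentiable and $\|[F'(x)]^+\|\le C$;

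2° $\|F'(x)-F'(y)\|\le L\|x-y\|$, where $L>0$;

3° $F'(x)$ has rank $n$.

Put $W=[F'(x_0)]^+$, and let $P_0$ be the orthogonal projector on to the range $T$ of $F'(x_0)$. We consider the method

$$x_{k+1}=x_k-[WF'(x_k)]^{-1}WF(x_k) \tag{1}$$

and the projected equation

$$P_0F(x)=0. \tag{2}$$

The results are expressed through

$$h=LC^2\|P_0F(x_0)\|,\qquad R=LC\rho,$$

and, for $h\le1$,

$$\theta=\arcsin h,\qquad r=\theta/(LC).$$

If $h=0$, then $x_0$ solves (2), so we assume $h>0$.

The substitution of $LC^2F(x_0+x/(LC))$ for $F(x)$ preserves $h$ and the method, and multiplies distances between points by $LC$. In the lemmas and in all proofs we therefore take

$$x_0=0,\qquad C=L=1,\qquad \rho=R.$$

Write $J=F'$ and $G=P_0F$, regarded as a mapping into $T$. Then $\|G(0)\|=h$, $\|J(x)v\|\ge\|v\|$, and

$$\|G(y)-G(x)-G'(x)(y-x)\|\le\tfrac12\|y-x\|^2,\qquad x,y\in S. \tag{3}$$

Since $W=WP_0$ and $W$ is a bijection of $T$ on to $\mathbb R^n$, the method (1) is Newton's method for $G$. For a unit vector $v$ put

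$$f_v=J(0)v/\|J(0)v\|\in T.$$

**1.** The first two lemmas adapt known geometric ideas. Bounds on the turning of tangents underlie Chavent's deflection conditions [3] and the theory of manifolds of positive reach [4, 5]. Lemma 2 is a parametrized counterpart of the graph representation over a tangent ball in [5, Theorem 1], proved by the classical continuation argument (cf. [6]).

**Lemma 1.** *Let $\|v\|=1$ and $x,y\in S$. The angle between $J(x)v$ and $J(y)v$ is at most $\|x-y\|$. If $\|x\|\le\pi/2$, then*

$$\langle G'(x)v,f_v\rangle=\langle J(x)v,f_v\rangle\ge\|J(x)v\|\cos\|x\|\ge\cos\|x\|. \tag{4}$$

*If $\|x\|<\pi/2$, then $G'(x)$ is invertible, $\|G'(x)^{-1}\|\le1/\cos\|x\|$, and*

$$\big\|x-G'(x)^{-1}\big(G(x)-G(y)\big)-y\big\|\le\frac{\|x-y\|^2}{2\cos\|x\|}. \tag{5}$$

**Proof.** The curve $J(x+t(y-x))v$, $0\le t\le1$, has length at most $\|x-y\|$ and avoids the open unit ball. Outside that ball, radial projection on to the unit sphere coincides with the metric projection on to the closed ball, so it does not increase lengths. This proves the bound on the angle, and taking $y=0$ gives (4).

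By (4), $\|G'(x)v\|\ge\cos\|x\|$ for every unit vector $v$. Since $\dim T=n$, the assertion on the inverse follows. Together with (3) it gives (5). ∎

**Lemma 2.** *Let $h\le1$ and $\theta\le R$. There is a curve $p:[0,\theta]\to S$ such that*

$$p(0)=0,\qquad\|p(t)-p(t')\|\le|t-t'|,\qquad G(p(t))=\Big(1-\frac{\sin t}{h}\Big)G(0).$$

*The point $x^*=p(\theta)$ is the only solution of (2) with $\|x\|\le\min\{R,\pi/2\}$.*

**Proof.** In the open ball $\|p\|<\theta$ consider the problem

$$p'=-\frac{\cos t}{h}\,G'(p)^{-1}G(0),\qquad p(0)=0,\qquad 0\le t<\theta.$$

Its right-hand side is locally Lipschitz. By Lemma 1, $\|p'\|\le\cos t/\cos\|p\|$, so that $(\sin\|p\|)'\le\cos t$ almost everywhere. Hence $\|p(t)\|\le t$, and then $\|p'\|\le1$. The solution thus exists on $[0,\theta)$ and extends continuously to $\theta$. Integrating $(G(p))'=-h^{-1}\cos t\,G(0)$ gives the stated identity.

Let $x\ne y$ have norms at most $\min\{R,\pi/2\}$, and put $v=(y-x)/\|y-x\|$. The interior points of the segment $[x,y]$ have norms less than $\pi/2$. By (4), $\langle G(y)-G(x),f_v\rangle>0$, which proves uniqueness. ∎

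The iterates (1) need not follow the curve $p$. When $h$ is near $1$, the point $x^*$ may lie close to the sphere $\|x\|=\pi/2$, on which $G'$ can be singular, and the iterates must be prevented from reaching it. We first show that the norms of $x_1$ and $x_2$ are majorized by the Newton iterates for the scalar equation $\sin t=h$.

**Lemma 3.** *Let $h\le1$ and $\theta\le R$. Then $x_1$ and $x_2$ are defined, and*

$$\|x_1\|\le h,\qquad \|x_2\|\le h_2:=h+\frac{h-\sin h}{\cos h}\le\theta.$$

**Proof.** Concavity gives $h=\sin\theta\le\sin h+(\theta-h)\cos h$, that is, $h_2\le\theta$.

Put $a=\|x_1\|$. From $J(0)x_1=-G(0)$ we get $0<a\le h$. Thus $x_2$ is defined, and by (3) and Lemma 1

$$\|x_2-x_1\|\le\frac{a^2}{2\cos a}<a,$$

because $2\cos1>1$. We may suppose that $b:=\|x_2\|>a$. Put

$$v=x_2/b,\qquad t=\langle x_1,v\rangle,\qquad d=\sqrt{a^2-t^2},\qquad g=\sqrt{h^2-d^2}.$$

The distance of $x_1$ from the line $\mathbb Rv$ is $d$. Since $J(0)$ does not decrease distances, the distance of $-G(0)=J(0)x_1$ from the line $\mathbb Rf_v$ is at least $d$. Therefore

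$$-\langle G(0),f_v\rangle\le g. \tag{6}$$

From $2bt=a^2+b^2-\|x_2-x_1\|^2>b^2$ we obtain $t>a/2$, and hence $g\ge h/2$. Thus $(h+a)/2\le g+t\le h+a$. Since $g^2-t^2=h^2-a^2$, it follows that $h-a\le g-t\le2(h-a)$. The number $\tau=t+h-g$ therefore satisfies

$$\tau>0,\qquad 0\le a-\tau\le h-a, \tag{7}$$

and

$$\tfrac12\|\tau v-x_1\|^2=\tfrac12\big((h-g)^2+d^2\big)=h(h-g)\le h-g.$$

The linearization of $G$ at $x_1$ vanishes at $bv$. Hence (3) gives

$$\|G(\tau v)+(b-\tau)G'(x_1)v\|\le h-g.$$

Integrating (4) along $[0,\tau v]$ and using (6), we also have

$$-\langle G(\tau v),f_v\rangle\le g-\sin\tau.$$

These two inequalities and (4) at $x_1$ yield

$$(b-\tau)\cos a\le h-\sin\tau.$$

By Taylor's formula, $\sin\tau\ge\sin a-(a-\tau)\cos a-\frac12(a-\tau)^2\sin a$. In view of (7),

$$(b-a)\cos a\le h-\sin a+\tfrac12(h-a)^2\sin a.$$

On the other hand, integration by parts shows that

$$(h_2-a)\cos a-(h-\sin a)=\int_a^h(h_2-u)\sin u\,du\ge\tfrac12(h-a)^2\sin a.$$

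Consequently $b\le h_2$. ∎

The usual estimate $\|x_1-x^*\|\le\|x^*\|^2/2$ is too weak for a distant solution. The next lemma replaces it in that case.

**Lemma 4.** *Let $h\le0.99$ and $\theta\le R$. If $\|x^*\|\ge1.15$, then $\|x_1-x^*\|\le1/2$.*

**Proof.** Put $\lambda=\|x^*\|$, so that $1.15\le\lambda\le\arcsin0.99<1.43$. Let

$$u=x^*/\lambda,\qquad f=f_u,\qquad c(t)=J(tu)u\quad(0\le t\le\lambda).$$

Then $c(0)=(1+s)f$ for some $s\ge0$. Define

$$z=(1+s)\lambda,\qquad Q=-\langle G(0),f\rangle=\int_0^\lambda\langle c(t),f\rangle\,dt.$$

Here $Q\le h\le0.99$. Since $J(0)(x^*-x_1)=zf+G(0)$,

$$\|x^*-x_1\|^2\le h^2-(2zQ-z^2). \tag{8}$$

We shall bound $Q$ from below in terms of $z$.

Let $\varphi(t)$ be the angle between $c(t)$ and $f$. By Lemma 1, $\varphi$ has Lipschitz constant $1$ and $\varphi(t)\le t<\pi/2$. The product $\langle c(t),f\rangle$ is at least $\cos\varphi(t)$, and by 2° it is at least $1+s-t$. Hence

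$$\langle c(t),f\rangle\ge\cos\varphi(t)+\max\{s-t,0\}.$$

If $s>0.4$, this would give $Q\ge\sin1.15+0.08>0.99$. Thus $s\le0.4$ and

$$Q\ge\int_0^\lambda\cos\varphi(t)\,dt+\frac{s^2}2. \tag{9}$$

Put $\beta=\arcsin0.4$ and $\ell=0.4s-0.012$. Then $\beta<0.412$, $\cos\beta>0.9$ and $0<\beta+\ell<0.4(1+s)<\lambda$. The distance of $c(0)$ from the line $\mathbb Rc(t)$ satisfies

$$(1+s)\sin\varphi(t)\le\|c(t)-c(0)\|\le t.$$

So $\varphi(t)\le\beta$ for $t\le\beta+\ell$, and consequently $\varphi(t)\le t-\ell$ for $t\ge\beta+\ell$.

If $\ell\ge0$, we bound $\varphi$ by $t$, $\beta$ and $t-\ell$ on the intervals $[0,\beta]$, $[\beta,\beta+\ell]$ and $[\beta+\ell,\lambda]$, respectively. This gives

$$\int_0^\lambda\cos\varphi(t)\,dt\ge\sin(\lambda-\ell)+0.9\ell. \tag{10}$$

Inequality (10) also holds for $\ell<0$, because the integral is at least $\sin\lambda\ge\sin(\lambda-\ell)+\ell\cos\lambda$, and $\cos\lambda<0.9$.

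Combining (9), (10) and $\sin y\ge1-\frac12(\pi/2-y)^2$, we obtain

$$Q-0.573-0.28z\ge\Phi(\lambda):=0.427-\tfrac12\Big(\frac\pi2-\lambda+\ell\Big)^2+0.9\ell+\frac{s^2}2-0.28(1+s)\lambda.$$

For fixed $s$ the function $\Phi$ is concave. At $\lambda=1.15$ and $\lambda=1.43$ the positive number $\pi/2-\lambda+\ell$ is at most $0.409+0.4s$ and $0.129+0.4s$, respectively. Therefore

$$\Phi(1.15)\ge0.010-0.126s+0.42s^2,\qquad \Phi(1.43)\ge0.007-0.092s+0.42s^2.$$

Both quadratics have negative discriminants. Hence $Q>0.573+0.28z$.

Since $Q\le0.99$ and $z\ge\lambda$, it follows that $1.15\le z<1.49$, and

$$2zQ-z^2>1.146z-0.44z^2>0.7306.$$

The last inequality holds at $z=1.15$ and $z=1.49$, and between them by concavity. Now (8) gives $\|x^*-x_1\|^2<0.9801-0.7306<1/4$. ∎

The theorems are stated in the original variables.

**Theorem 1.** *Let conditions 1°–3° hold in $S$, and let*

$$h=LC^2\|P_0F(x_0)\|\le0.99,\qquad LC\rho\ge\min\{\arcsin h+0.6h^8,\ 1.52\}.$$

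*Then the sequence (1) with $W=[F'(x_0)]^+$ is well defined, remains in $S$ and converges to a solution $x^*$ of (2). This is the only solution with $\|x-x_0\|\le\min\{\rho,\pi/(2LC)\}$. For all $k\ge0$,*

$$\|x_{k+1}-x^*\|\le10LC\|x_k-x^*\|^2,\qquad \|x_k-x^*\|\le r\,q^{2^k-1},$$

*where $r=(\arcsin h)/(LC)$ and $q=\min\{0.99,\,1.25h\}$.*

**Proof.** We have $\theta<1.43$ and $\theta\le R$. Take $x^*$ from Lemma 2 and put $e_k=\|x_k-x^*\|$, so that $e_0\le\theta$.

The quantity $h_2$ increases with $h$ and is less than $1.2707$ at $h=0.99$. By Lemma 3, the points $x_1,x_2$ lie in $S$, and

$$2\cos\|x_1\|>1.097,\qquad 2\cos\|x_2\|>0.591.$$

Thus $x_3$ is defined, and (5) with $y=x^*$ gives

$$e_1\le\frac{e_0^2}2,\qquad e_2\le\frac{e_1^2}{1.097},\qquad e_3\le\frac{e_2^2}{0.591}\le\frac{e_1^4}{0.71}. \tag{11}$$

Suppose first that $e_0\le1.15$. Then $e_0\le1.26\sin e_0\le1.26h$, so $e_1\le0.8h^2$. Also $e_1<0.6613$, whence $e_3<0.27$ and $e_0+e_3<1.42$. Here we put $M=10/3$ and note that $2\cos1.42>0.3$.

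Suppose next that $e_0>1.15$. Then $h\ge\sin e_0>0.9$, and Lemma 4 gives $e_1\le1/2\le0.8h^2$. Hence $e_3<0.09$ and $e_0+e_3<1.52$. Here we put $M=10$ and note that $2\cos1.52>0.1$.

In both cases (11) yields $e_3\le0.58h^8$, and we have

$$e_0+e_3\le R,\qquad \frac1{2\cos(e_0+e_3)}\le M,\qquad Me_3\le\min\{0.9,\,5.8h^8\}\le q^8.$$

Let $k\ge3$ and $e_k\le e_3$. Then $\|x_k\|\le e_0+e_3$, so $x_k\in S$ and $x_{k+1}$ is defined. By (5), $e_{k+1}\le Me_k^2\le e_k$. By induction the whole sequence is defined and lies in $S$, and $Me_k\le q^{2^k}$ for $k\ge3$. In particular,

$$e_{k+1}\le q^{2^k}e_k \tag{12}$$

for $k\ge3$. Inequality (12) holds for $k=0,1,2$ as well, by (11) and

$$\frac{e_0}2\le h,\qquad\frac{e_1}{1.097}\le h^2,\qquad\frac{e_2}{0.591}\le\frac{0.64\,h^4}{1.097\cdot0.591}\le h^4,\qquad h\le q.$$

Multiplying the inequalities (12) gives $e_k\le\theta q^{2^k-1}$. The bound $e_{k+1}\le10e_k^2$ follows from (11) and $M\le10$. ∎

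**Remark 1.** If each iterate is replaced by its metric projection on to $S$, Theorem 1 holds for $h\le0.99$ and $LC\rho\ge\arcsin h$. Indeed, $x_1$ and $x_2$ are unchanged by Lemma 3, and the projection does not increase the distance to $x^*$. The larger radius was used only to keep the later iterates in $S$.

**2.** To cover all $h\le1$, we shift the right-hand side during the initial steps. Taking one Newton step for each value of a continuation parameter is a classical device [6], and Lemma 2 indicates suitable parameter values. Define

$$t_0=0,\qquad t_{k+1}=\min\{\theta,\ t_k+\tfrac13\cos t_k\},\qquad \nu_k=1-\frac{\sin t_k}{h}.$$

Let $\Pi_k$ be the metric projection on to the ball $\|x-x_0\|\le t_k/(LC)$, and put

$$x_{k+1}=\Pi_{k+1}\Big(x_k-[WF'(x_k)]^{-1}W\big(F(x_k)-\nu_{k+1}F(x_0)\big)\Big). \tag{13}$$

**Theorem 2.** *Let conditions 1°–3° hold in $S$, and let*

$$h\le\sin\min\{LC\rho,\ \pi/2\}. \tag{14}$$

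*Then the sequence (13) is well defined, satisfies $\|x_k-x_0\|\le r$ and converges to the only solution $x^*$ of (2) with $\|x-x_0\|\le\min\{\rho,\pi/(2LC)\}$.*

*If $h<1$, there is an index $k_0\le3+2.2\ln\frac1{1-h^2}$ such that, for $k\ge k_0$, we have $\nu_k=0$ and*

$$\|x_k-x^*\|\le\frac{2\sqrt{1-h^2}}{LC}\;6^{-2^{k-k_0}}.$$

*If $h=1$, then $\|x_k-x^*\|\le\frac43\,r\,(0.79)^k$ for all $k$.*

**Proof.** Condition (14) means that $h\le1$ and $\theta\le R$, so Lemma 2 applies. The definition of $t_k$ gives $t_k<\pi/2$ and $\cos t_{k+1}\ge\frac23\cos t_k$. Since $\|x_k\|\le t_k$, every step is defined by Lemma 1.

Put $d_k=\|x_k-p(t_k)\|$. We claim that $d_k\le\frac13\cos t_k$, which is clear for $k=0$. The point $y=p(t_{k+1})$ satisfies $G(y)=\nu_{k+1}G(0)$ and is fixed by $\Pi_{k+1}$. By (5) and the induction hypothesis,

$$d_{k+1}\le\frac{(d_k+t_{k+1}-t_k)^2}{2\cos t_k}\le\frac29\cos t_k\le\frac13\cos t_{k+1}. \tag{15}$$

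This proves the claim.

Since $\cos t\ge\frac2\pi(\frac\pi2-t)$ on $[0,\pi/2]$ and $1-\frac2{3\pi}<0.79$,

$$\frac\pi2-t_k\le\frac\pi2(0.79)^k\qquad\text{whenever }t_k<\theta. \tag{16}$$

If $h=1$, then (16) holds for all $k$. The assertion follows from

$$\|x_k-x^*\|\le d_k+\frac\pi2-t_k\le\frac43\Big(\frac\pi2-t_k\Big).$$

If $h<1$, then (16) shows that there is a first index $k_0$ with $t_{k_0}=\theta$, and that

$$\sqrt{1-h^2}\le\frac\pi2-\theta<\frac\pi2(0.79)^{k_0-1}.$$

This gives the bound on $k_0$. For $k\ge k_0$ we have $\nu_k=0$ and $d_k=\|x_k-x^*\|$. By the first inequality in (15), the numbers $\gamma_k=d_k/(2\cos\theta)$ satisfy $\gamma_{k+1}\le\gamma_k^2$. Since $\gamma_{k_0}\le1/6$, the proof is complete. ∎

**Theorem 3.** *Let $m>n$, and let $C,L,\rho,h$ be positive numbers violating (14). There is a mapping $F$ with this value of $h$, satisfying 1°–3° in all of $\mathbb R^n$, for which (2) has no solution in $S$ and the method (1) does not converge to a point of $S$.*

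**Proof.** In the scaled variables $x=(\xi_1,\dots,\xi_n)$ take

$$F(x)=(\sin\xi_1-h,\ \xi_2,\dots,\xi_n,\ \cos\xi_1,\ 0,\dots,0)^{\mathrm T}. \tag{17}$$

Its Jacobian has orthonormal columns and Lipschitz constant $1$. The projector $P_0$ retains the first $n$ coordinates, so $\|P_0F(0)\|=h$. A solution of (2) in $S$ would satisfy $\sin\xi_1=h$ and $|\xi_1|\le R$, which is impossible.

Finally, $WF(x_k)=WF'(x_k)(x_k-x_{k+1})$. Hence the limit of a convergent sequence (1) must solve (2). ∎

## MOTIVATION OF METHODS

We first compare Theorem 1 with Theorem 1 of [1]. Let $P(x)$ be the orthogonal projector on to the range of $F'(x)$. Besides 1°–3°, that theorem requires

$$\delta=\bar N+\tilde N\bar r+\frac h2<1,\qquad \bar r=\frac{C\|P_0F(x_0)\|}{1-\delta}\le\rho.$$

Here $\tilde N=LC\|I-P_0\|$, and $\bar N\ge0$ is proportional to a bound for the residual $(I-P(x)P_0)F(x)$ in $S$. The conclusion is $\|x_k-x^*\|\le\bar r\delta^k$, where $P(x^*)P_0F(x^*)=0$.

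For $m>n$ we have $\tilde N=LC$, so that $\delta\ge h/(1-\delta)+h/2$. It follows that

$$h\le\frac{2\delta(1-\delta)}{3-\delta}\le10-4\sqrt6<0.203,\qquad \delta\ge1.5h,\qquad LC\bar r\ge h+1.5h^2.$$

Thus, for $m>n$, these hypotheses imply those of our Theorem 1, with $r\le\bar r$ and $q\le\delta$. The residual condition disappears, and the exponent $k$ becomes $2^k-1$. For $m=n$ the condition in [1] reduces to Mysovskii's $h<2$, and we claim no improvement in that case.

The closest stronger results come from the Kantorovich theory. The matrix $[WF'(x_k)]^{-1}W$ is an outer inverse of $F'(x_k)$, so the method (1) is covered by Nashed and Chen [2]. One may also apply the affine invariant Kantorovich theorem [7] to $WF$. The condition is $K\eta\le1/2$, where $K$ is a Lipschitz constant of $WF'$ and $\eta\ge\|WF(x_0)\|$. It already involves no residual bound, and gives quadratic convergence when the inequality is strict.

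Conditions 1°–3° supply $K=CL$ and $\eta=C\|P_0F(x_0)\|$. With these values the Kantorovich requirements become

$$h\le\tfrac12,\qquad LC\rho\ge1-\sqrt{1-2h}.$$

Theorem 1 nearly doubles this range of $h$, and needs a smaller ball in the common range. The gain starts from the use of 1° in the whole ball, which replaces the Banach lemma bound $1/(1-\|x\|)$ by $1/\cos\|x\|$. Lemmas 3 and 4 then allow full steps almost up to the limit of solvability.

For a particular problem, the best $K$ and $\eta$ may be smaller than the values above. The refinements of Argyros [8] and of Argyros and George [9] gain further when the Lipschitz constants at the centre, or on a restricted domain, are smaller than $K$. Theorem 1 does not contain these problem-dependent results. Example (19) below shows that it applies in cases where no such reduction of the constants is available.

The majorant theory in [10] and the complexity bounds in [11] concern Gauss–Newton methods and their regularizations, which for $m>n$ differ from (1).

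## ASPECTS OF NUMERICAL REALIZATION

Let the columns of $U$ form an orthonormal basis of $T$. Then $W$ can be replaced by $U^{\mathrm T}$ in (1) and (13) without changing the iterates, and $h=LC^2\|U^{\mathrm T}F(x_0)\|$. No normal matrix has to be formed. The method (1) does not use the constants $C$ and $L$, whereas (13) does.

If $F(x)=0$ has a solution in the ball of uniqueness, that solution is $x^*$. Otherwise $x^*$ need not minimize $\|F\|$, but its residual can be compared with the minimum.

**Remark 2.** Let (14) hold, and let $\theta\le\sigma\le\min\{R,\pi/2\}$. Then

$$\|F(x^*)\|\cos\sigma\le\min\{\|F(y)\|:\ LC\|y-x_0\|\le\sigma\}. \tag{18}$$

To see this, take $y\ne x^*$ in that ball, and put $v=(y-x^*)/\|y-x^*\|$ and $w=F(y)-F(x^*)$. Integrating (4) along $[x^*,y]$ gives $\langle w,f_v\rangle\ge\|w\|\cos\sigma$. Hence $\|(I-P_0)w\|\le\|w\|\sin\sigma$. Since $F(x^*)$ is orthogonal to $T$,

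$$\|F(y)\|^2\ge\|F(x^*)\|^2-2\|F(x^*)\|\,\|w\|\sin\sigma+\|w\|^2\ge\|F(x^*)\|^2\cos^2\sigma,$$

which is (18).

## NUMERICAL EXAMPLES

Let $n=2$, $m=3$, $x_0=0$ and

$$F(x)=\big(\xi_1+\tfrac12\xi_1|\xi_1|-h,\ \sin\xi_2,\ \cos\xi_2\big)^{\mathrm T},\qquad0.9\le h\le0.99. \tag{19}$$

Conditions 1°–3° hold everywhere with $C=L=1$, so Theorem 1 applies. Here $\|WF(0)\|=h$ and

$$WF'(x)=\operatorname{diag}(1+|\xi_1|,\ \cos\xi_2).$$

The best Lipschitz constant of $WF'$ is $1$ on every ball. The best centre Lipschitz constant is also $1$ on every ball about $0$. Thus neither centring nor restricting the domain reduces $K$, and $K\eta\ge h>1/2$.

The classical Mysovskii theorem [6] does not apply to $WF$ either. It needs $\alpha=BK\eta/2<1$, where $B$ bounds $\|[WF'(x)]^{-1}\|$ on a ball of radius at least $\eta(1+\alpha)$. Since $B\ge1$, that radius exceeds $1.3$. Then $B\ge1/\cos1.3>3$, and so $\alpha>1$.

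For illustration, the table lists the first coordinate of the iterates (1) for $h=0.99$. The other coordinates vanish. Example (17) attains the bounds of Lemma 3 on $\|x_1\|$ and $\|x_2\|$, and has $\|x^*\|=\arcsin h$.

| $k$ | 1 | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|---|
| Example (17) | 0.9900 | 1.2706 | 1.3880 | 1.4246 | 1.4292 | 1.4293 |
| Example (19) | 0.9900 | 0.7437 | 0.7264 | 0.7263 | 0.7263 | 0.7263 |

To sum up, for $m>n$ and under 1°–3°, condition (14) is the weakest condition on $C$, $L$, $\rho$ and $\|P_0F(x_0)\|$ that guarantees a solution of (2) in $S$, and the method (13) converges under it. For the unmodified method (1), Theorems 1 and 3 place the best constant in the interval $[0.99,1]$. We have not determined whether it equals $1$, nor whether the term $0.6h^8$ can be dropped without the projection of Remark 1.

## REFERENCES

1. Vaarmann, O. Proc. Estonian Acad. Sci. Phys. Math., 1994, **43**, 2, 49–63.
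2. Nashed, M. Z. & Chen, X. Numer. Math., 1993, **66**, 235–257.
3. Chavent, G. Nonlinear Least Squares for Inverse Problems. Springer, Dordrecht, 2009.
4. Boissonnat, J.-D., Lieutier, A. & Wintraecken, M. J. Appl. Comput. Topol., 2019, **3**, 29–58.
5. Lieutier, A. & Wintraecken, M. Manifolds of positive reach, differentiability, tangent variation, and attaining the reach. Preprint arXiv:2412.04906, 2024.
6. Ortega, J. M. & Rheinboldt, W. C. Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York, 1970.
7. Deuflhard, P. & Heindl, G. SIAM J. Numer. Anal., 1979, **16**, 1–10.
8. Argyros, I. K. Applicationes Mathematicae, 2005, **32**, 1, 37–49.
9. Argyros, I. K. & George, S. Numer. Algorithms, 2017, **75**, 553–567.
10. Gonçalves, M. L. N. & Oliveira, P. R. Convergence of the Gauss–Newton method for a special class of systems of equations under a majorant condition. Preprint arXiv:1206.4103, 2012.
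11. Yudin, N. & Gasnikov, A. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. Preprint arXiv:2612.00355, 2026.
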